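# Online Expectile Regression with Frozen Weights at Extreme Levels: Sharp Thresholds and Efficient Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online expectile regression avoids storing past data by freezing the weight that each observation receives on arrival. We ask how close to one the level $\tau$ may be before this has a statistical cost. For tail index $\xi\in[0,1/2)$, the offline estimator needs about $(1-\tau)^{-1}$ observations. In the intercept-only model with a fixed batch size, the frozen-weight estimator needs about $(1-\tau)^{-(2-\xi)}$ observations to be consistent and about $(1-\tau)^{-(3-2\xi)}$ to have the offline normal limit. We give necessary and sufficient conditions, also for growing batch sizes, and identify the random downward bias responsible. With Pareto-type errors, both conditions remain necessary for the debiased Lasso estimator under every bounded design of fixed dimension. We then freeze the weights at an auxiliary sequence instead. The resulting one-pass estimator matches the offline estimator whenever $N(1-\tau)\to\infty$ if $\xi>0$, and loses only a logarithmic factor in this range for Gaussian errors.

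## 1. Introduction

Expectile regression (ER), due to Newey and Powell (1987), replaces the asymmetric absolute loss of quantile regression by an asymmetric squared loss. The conditional $\tau$-expectile is
$$e_\tau(y\mid x)=\arg\min_\theta\ \mathbb E\big[\,|\tau-I(y<\theta)|\,(y-\theta)^2\mid x\,\big].$$
Its estimator is a weighted least squares fit whose weights depend on the signs of its own residuals.

Much of the interest in ER comes from risk measurement, where $\tau$ is close to one. For heavy-tailed data with finite variance, the sample expectile of $N$ observations is asymptotically normal as soon as $N(1-\tau)\to\infty$ (Daouia et al., 2018). Girard et al. (2021) treat heteroscedastic regression. These estimators use the whole sample at once.

For streaming data, Cao, Wang and Hu (2026) adapted the renewable estimator of Luo and Song (2020) to ER. They obtained equivalence with the offline estimator, requiring only the first batch to be large. Cao and Wang (2026) added a Lasso penalty and a debiasing step. Their method, DeCOER, never revises a weight once its batch has been processed, and their Condition (C13) assumes that the resulting error is negligible. Lee et al. (2026) analyse constant-step stochastic gradient descent for expectiles. All of these limit theorems hold $\tau$ fixed.

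We ask what happens to frozen weights as $\tau\to1$. At $\tau=1$ and without covariates, the recursion keeps an observation exactly when it exceeds the average of those already kept. This is the better-than-average selection rule, also called hiring above the mean (Preater, 2000; Broder et al., 2008; Krieger et al., 2008, 2010). That rule is known to be slow: for stretched exponential tails it inspects roughly $j^2$ observations to keep $j$. We are not aware of earlier work relating it to online estimation. Our contributions are the following.

1. In the intercept-only model we find the exact conditions for consistency and for the offline normal limit, together with the non-Gaussian limit on the boundary. For $t(3)$ errors and a fixed batch size, the two thresholds are $(1-\tau)^{-5/3}$ and $(1-\tau)^{-7/3}$, against $(1-\tau)^{-1}$ offline.

2. For Pareto-type errors we prove that the same conditions are necessary for DeCOER in a location-scale regression of any fixed dimension. Neither covariates nor the penalty nor the debiasing step removes them.

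3. We construct a one-pass estimator with the same $O(p^2)$ storage. For heavy tails it is efficient and gives valid confidence intervals in the whole range $N(1-\tau)\to\infty$.

Section 2 introduces the model, Section 3 the frozen-weight recursion, and Section 4 the new estimator. Section 5 states the results, Section 6 gives examples, and Section 7 discusses limitations. All proofs are in Appendix A.

## 2. Preliminary

We use the location-scale model of the simulations in Cao and Wang (2026):
$$y_i=x_i^\top\beta^\star+(x_i^\top\gamma)\,\epsilon_i .$$
The pairs $(x_i,\epsilon_i)$ are i.i.d., and $\epsilon_i$ is independent of $x_i\in\mathbb R^p$, with mean zero and survival function $\bar F=1-F$.

Put $\delta=(1-\tau)/(2\tau-1)$, so that $\delta\sim1-\tau$. We assume $\delta\le1$. After division by $2\tau-1$, the expectile weight, score and loss are
$$w(r)=\delta+I(r\ge0),\qquad \psi(r)=w(r)r,\qquad \rho(r)=w(r)r^2/2 .$$
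Define
$$\pi(u)=\mathbb E(\epsilon-u)_+,\qquad a(u)=\frac{\pi(u)}{\bar F(u)},\qquad \Psi(u)=\mathbb E\psi(\epsilon-u)=\pi(u)-\delta u,$$
and $h(u)=\mathbb Ew(\epsilon-u)=\bar F(u)+\delta=-\Psi'(u)$. The $\tau$-expectile $e$ of $\epsilon$ is the root of $\Psi$, and the target is $\beta_0=\beta^\star+e\gamma$. Write
$$q=\pi(e)=\delta e,\qquad a_\tau=a(e),\qquad h_\tau=h(e),\qquad \sigma_\tau^2=\mathbb E\psi(\epsilon-e)^2,$$
$$k=Nh_\tau,\qquad \mathrm{se}=\frac{\sigma_\tau}{h_\tau\sqrt N}.$$
Here $k$ is the effective sample size and $\mathrm{se}$ is the offline standard error. The mean excess $a_\tau$ is the distance over which tail probabilities change by a constant factor. We therefore call an estimator *consistent* if its error is $o_p(a_\tau)$. For heavy tails $a_\tau\asymp e$, so this is the usual relative consistency.

Finally, let $r_i=y_i-x_i^\top\beta_0$ and
$$S_N=\sum_{i\le N}\psi(r_i)x_i,\qquad \Sigma=\mathbb E\,xx^\top,\qquad \Omega=\Sigma^{-1}\mathbb E[(x^\top\gamma)^2xx^\top]\Sigma^{-1}.$$
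The offline estimator $\hat\beta$ minimizes $\sum_{i\le N}\rho(y_i-x_i^\top\beta)$.

## 3. Online Expectile Regression with Frozen Weights

### 3.1 Model framework

The data arrive in batches $\mathcal D_1,\mathcal D_2,\dots$ of size $n$. Let $N_t=nt$. The estimator is reported after $b$ batches, so $N=N_b$. Starting from $Z_0=0$ and $U_0=0$, the recursion of Cao and Wang (2026) is
$$\tilde\beta_t\in\arg\min_\beta\Big\{\tfrac12\beta^\top Z_{t-1}\beta-U_{t-1}^\top\beta+\sum_{i\in\mathcal D_t}\rho(y_i-x_i^\top\beta)+N_t\lambda_t\|\beta\|_1\Big\},\tag{1}$$
$$w_i=w(y_i-x_i^\top\tilde\beta_t)\ \ (i\in\mathcal D_t),\qquad Z_t=\sum_{i\le N_t}w_ix_ix_i^\top,\qquad U_t=\sum_{i\le N_t}w_ix_iy_i .$$
We say that observation $i$ is *accepted* if $w_i=1+\delta$. The optimality conditions of (1) give
$$\|U_t-Z_t\tilde\beta_t\|_\infty\le N_t\lambda_t.\tag{2}$$

Since $p$ is fixed, we debias with the exact inverse of $Z_b/N$. This gives $\tilde\beta_{\rm de}=Z_b^{-1}U_b$. With $I_i=I\{w_i\ne w(r_i)\}$, we then have the identity
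$$Z_b(\tilde\beta_{\rm de}-\beta_0)=S_N-\sum_{i\le N}I_i|r_i|x_i.\tag{3}$$
The last sum is the freezing error. Its intercept coordinate has only nonnegative terms, so later observations never cancel an early mistake.

### 3.2 An almost conserved quantity

By the *intercept-only model* we mean $x_i=1$, $y_i=\epsilon_i$ and $\lambda_t=0$. There we write $\theta_t=\tilde\beta_t=U_t/Z_t$, and (1) becomes
$$Z_{t-1}(\theta_t-\theta_{t-1})=\sum_{i\in\mathcal D_t}\psi(\epsilon_i-\theta_t).\tag{4}$$
The analysis rests on
$$M_t=Z_t\Psi(\theta_t).$$
For $n=1$ and $t\ge2$, write $\theta=\theta_{t-1}$. Then (4) gives
$$M_t-M_{t-1}=\{w(\epsilon_t-\theta)\Psi(\theta)-h(\theta)\psi(\epsilon_t-\theta)\}+Z_t\{\Psi(\theta_t)-\Psi(\theta)-\Psi'(\theta)(\theta_t-\theta)\}.$$
The first term has conditional mean zero for every $F$ and $\tau$. The second is a Taylor remainder.

At $\delta=0$, the relation $Z\pi(\theta)\approx\text{constant}$ is the centering used by Krieger et al. (2010). We need it for $\delta>0$, uniformly through the transition from selection to estimation.

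Choose $u_n$ with $\bar F(u_n)=1/(n+1)$, and put
$$R=\pi(u_n)/q .$$
Heuristically, $M_t$ starts at order $\pi(u_n)$ and stays there. At the end, $Z_b\approx k$ and $\Psi(\theta_b)\approx h_\tau(e-\theta_b)$. The bias should therefore be of order $a_\tau R/k$, while the standard error is of order $a_\tau/\sqrt k$. Theorem 1 confirms this.

## 4. Pilot-Weighted Online Expectile Regression

Recursion (1) is slow because every false acceptance adds permanently to the curvature $Z_t$, which shortens all later steps. We therefore compute the weights from a pilot sequence that stores only the baseline weight $\delta$:
$$\check\beta_i=\arg\min_\beta\Big\{\frac\delta2(\beta-\check\beta_{i-1})^\top G_{i-1}(\beta-\check\beta_{i-1})+\rho(y_i-x_i^\top\beta)\Big\},\qquad G_i=I_p+\sum_{j\le i}x_jx_j^\top.\tag{5}$$
We call the resulting method POER. It processes observations one at a time, so the batch size plays no role.

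> **Algorithm 1 (POER).** Choose an integer $i_0\asymp\sqrt{N/\delta}$. Set $G_0=I_p$, and set $\check\beta_0,\check Z,\check U,\check V$ to zero. For $i=1,\dots,N$:
>
> 1. Compute $\check r_i=y_i-x_i^\top\check\beta_{i-1}$ and $\check w_i=w(\check r_i)$.
> 2. Solve (5) by $\displaystyle\check\beta_i=\check\beta_{i-1}+\frac{\check w_i\check r_i\,G_{i-1}^{-1}x_i}{\delta+\check w_i\,x_i^\top G_{i-1}^{-1}x_i}$, and update $G_i^{-1}$.
> 3. If $i>i_0$, add $\check w_ix_ix_i^\top$ to $\check Z$, add $\check w_ix_iy_i$ to $\check U$, and add $\check w_i^2\check r_i^2x_ix_i^\top$ to $\check V$.
>
> Return $\check\beta_{\rm P}=\check Z^{-1}\check U$ and $\check C=\check Z^{-1}\check V\check Z^{-1}$.

Storage and work per observation are $O(p^2)$, and no knowledge of the tail is used.

The two ingredients are known. Step (5) is an implicit stochastic gradient step (Toulis and Airoldi, 2017), and such steps admit error bounds involving the noise only at the optimum (Asi and Duchi, 2019). Second-order corrections of a pilot are used online by Chen et al. (2019) and Han et al. (2024). What we add is the scaling by $\delta$ and a guarantee that survives $\tau\to1$.

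## 5. Large Sample Properties and Statistical Inference

The laws of $x$ and $\epsilon$ and the vectors $\beta^\star,\gamma$ are fixed. Constants $c,C$ and those implied by $\lesssim$ and $\asymp$ do not depend on $\tau$ or $N$. For positive variables, $X\asymp_pY$ means that $X/Y$ and $Y/X$ are both $O_p(1)$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the first $t$ batches. We use the following conditions.

**(C1)** $F$ is continuous and $\mathbb E\epsilon^2<\infty$. For large $u$ there is a positive continuous density $f$, and $f(u)\pi(u)/\bar F(u)^2\to1/(1-\xi)$ for some $\xi\in[0,1/2)$.

**(C2)** $x$ is bounded and its first coordinate is $1$. Moreover $\Sigma\succ0$ and $x^\top\gamma\ge c>0$.

**(C3)** $\tau\to1$ and $k\to\infty$.

**(C4)** The batch size $n$ is fixed or tends to infinity, and $nh_\tau\to0$.

**(C5)** $\xi=1/\alpha>0$. For some $c_F>0$ and $\varrho\in(0,1]$, we have $\bar F(u)=c_Fu^{-\alpha}\{1+O(u^{-\varrho})\}$ and $\mathbb E|\epsilon|^{2+\varrho}<\infty$. The batch size is fixed. The penalty $\lambda_t$ may depend on the first $t$ batches and satisfies $0\le\lambda_t\le C/\sqrt{N_t}$.

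Condition (C1) is a von Mises condition with extreme value index $\xi$. It covers the Gaussian and centered exponential laws, with $\xi=0$, and $t(\alpha)$ for $\alpha>2$, with $\xi=1/\alpha$. Condition (C3) describes the offline range. Condition (C4) says that a single batch rarely reaches the target, and it implies $R\to\infty$. Condition (C5) is used only for Lemma 4 and Theorem 2. It includes the DeCOER penalty schedule with any bounded, possibly cross-validated, constant.

We begin with five lemmas.

**Lemma 1.** *Under (C1) there is $u_0>0$ such that the following hold for $\tau$ near one.*

*(i) Let $u\ge u_0$ and $|v-u|\le sa(u)$ with $s\le1/2$. Then each of $a,\pi,\bar F,h$ changes between $u$ and $v$ by a factor within $\exp(\pm Cs)$, and $f(v)\lesssim\bar F(u)/a(u)$.*

*(ii) If $u_0\le u\le v$, then $\{\pi(u)/\pi(v)\}^{1/2}\le\bar F(u)/\bar F(v)\le\{\pi(u)/\pi(v)\}^2$.*

*(iii) If $u_0\le u\le e+a_\tau/2$, then*
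$$h(u)\asymp\bar F(u),\qquad|\Psi(u)|\lesssim\pi(u)\le|\Psi(u)|+2q,\qquad\mathbb E\psi(\epsilon-u)^2\asymp a(u)^2h(u).$$
*In particular $q\asymp a_\tau h_\tau$ and $\mathrm{se}\asymp a_\tau/\sqrt k$.*

*(iv) $h_\tau=\delta^{1+o(1)}$ and $q=\delta^{1-\xi+o(1)}$. If $\xi>0$, then $h_\tau/\delta\to1/\xi$.*

*(v) If (C2) and (C3) also hold, then $\Sigma^{-1}S_N/(k\,\mathrm{se})\xrightarrow{d}N(0,\Omega)$ and $\hat\beta-\beta_0=\Sigma^{-1}S_N/k+o_p(\mathrm{se})$.*

**Lemma 2.** *Assume (C1) in the intercept-only model. Suppose that $(\theta,Z)=(\theta_{t-1},Z_{t-1})$ satisfies $u_0\le\theta\le e+a_\tau/2$, $n\bar F(\theta)\le A$ and $Z\ge4$. Put*
$$m_t=nh(\theta),\qquad g_t=\sum_{i\in\mathcal D_t}\psi(\epsilon_i-\theta),\qquad X_t=\Psi(\theta)\sum_{i\in\mathcal D_t}w(\epsilon_i-\theta)-h(\theta)g_t,$$
*and let $Y_t=M_t-M_{t-1}-X_t$ and $\mathcal G_t=\{|g_t|\le Za(\theta)/4\}$. Then $\mathbb E_{t-1}X_t=0$. With constants depending only on $F$ and $A$,*
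$$\mathbb E_{t-1}X_t^2\lesssim m_t\pi(\theta)^2,\qquad \mathbb E_{t-1}|Y_t|I(\mathcal G_t)\lesssim m_t\pi(\theta)/Z,$$
$$\mathbb P_{t-1}(\mathcal G_t^c)\lesssim m_t/Z^2,\qquad\mathbb P_{t-1}(Z_t\ge Z+1)\gtrsim m_t .$$

**Lemma 3.** *Assume (C1), (C3) and (C4) in the intercept-only model. There are random variables $W\asymp_p\pi(u_n)$, positive with probability tending to one, such that for every $\eta>0$,*
$$\lim_{B\to\infty}\limsup_{\tau\to1}\ \mathbb P\big(|M_t-W|>\eta W+qZ_t^{2/3}\text{ for some }t\ge B\big)=0 .$$
*If $n$ is fixed, then $W\to W_\infty\in(0,\infty)$ in probability. Here $W_\infty$ is the limit in probability, as $t\to\infty$, of $M_t$ in the recursion with $\delta=0$.*

**Lemma 4.** *Assume (C1)–(C3) and (C5). Let $N_{\rm f}$ count the accepted observations $i\le N$ with $\epsilon_i\le e/2$. There is $c>0$ such that $\liminf\mathbb P\{N_{\rm f}\ge c\min(k,R)\}>0$.*

**Lemma 5.** *Assume (C1) and (C2), and let $Q_i=(\check\beta_i-\beta_0)^\top G_i(\check\beta_i-\beta_0)$. For $\tau$ near one, all $j\ge1$ and all $s>0$,*
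$$\mathbb EQ_j\lesssim\frac{\sigma_\tau^2}{\delta^2},\qquad\mathbb P\Big(\max_{j\le i\le2j}Q_i>s\Big)\lesssim\frac{\sigma_\tau^2}{\delta^2s}.$$

Lemma 1 supplies tail estimates and the offline benchmark. Lemmas 2 and 3 show that the value taken by $M_t$ early in the stream persists. Lemma 4 counts false acceptances in regression. Lemma 5 controls the pilot at all times, without a warm start. The main results follow.

**Theorem 1.** *Assume (C1), (C3) and (C4) in the intercept-only model.*

*(a) $\theta_b$ is consistent if and only if $k/R\to\infty$. In that case*
$$\theta_b=\hat\beta-\frac{W}{Nh_\tau^2}\{1+o_p(1)\}+o_p(\mathrm{se}).\tag{6}$$

*(b) $(\theta_b-e)/\mathrm{se}\xrightarrow{d}N(0,1)$ if and only if $k/R^2\to\infty$. If $k/R^2\to0$, then $(\theta_b-e)/\mathrm{se}\to-\infty$ in probability.*

*(c) If $n$ is fixed and $h_\tau\sigma_\tau\sqrt N\to\ell\in(0,\infty)$, then*
$$(\theta_b-e)/\mathrm{se}\xrightarrow{d}\mathcal N-W_\infty/\ell,$$
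*where $\mathcal N$ is standard normal and independent of $W_\infty$.*

**Theorem 2.** *Assume (C1)–(C3) and (C5).*

*(a) If $\tilde\beta_{\rm de}$ is consistent, then $N(1-\tau)^{2-\xi}\to\infty$.*

*(b) If $(\tilde\beta_{\rm de}-\beta_0)/\mathrm{se}\xrightarrow{d}N(0,\Omega)$, then $N(1-\tau)^{3-2\xi}\to\infty$. If $N(1-\tau)^{3-2\xi}\to0$, then $(\tilde\beta_{\rm de}-\beta_0)/\mathrm{se}$ is not even bounded in probability.*

**Theorem 3.** *Assume (C1)–(C3), and put $\kappa=h_\tau/\delta$. If $k/\kappa^5\to\infty$, then*
$$\check\beta_{\rm P}-\hat\beta=o_p(\mathrm{se}),\qquad(\check\beta_{\rm P}-\beta_0)/\mathrm{se}\xrightarrow{d}N(0,\Omega),\qquad\check C/\mathrm{se}^2\xrightarrow{p}\Omega .$$
*For $\xi>0$, the condition $k/\kappa^5\to\infty$ is equivalent to $N(1-\tau)\to\infty$.*

For fixed $n$, Lemma 1(iv) gives
$$k/R=N(1-\tau)^{2-\xi+o(1)},\qquad k/R^2=N(1-\tau)^{3-2\xi+o(1)} .$$
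Under (C5) these relations hold up to constants, without the $o(1)$. Theorem 1 therefore shows that the exponents in Theorem 2 cannot be increased in general.

When $R\ll k\ll R^2$, the estimator in Theorem 1 is consistent, but every interval centered at it with length $O_p(\mathrm{se})$ has coverage tending to zero. The bias is downward, so tail risk is understated. By contrast, Theorem 3 shows that $\check\beta_{{\rm P},j}\pm1.96\,\check C_{jj}^{1/2}$ is an asymptotic 95% confidence interval for $\beta_{0j}$.

## 6. Examples

Table 1 evaluates the conditions for a fixed batch size, with $\Lambda=\log(1/\delta)$. It uses the following orders.

- For $t(\alpha)$ errors, $h_\tau\asymp\delta$ and $q\asymp\delta^{1-1/\alpha}$.
- For Gaussian errors, $h_\tau\asymp\delta\Lambda$ and $q\asymp\delta\Lambda^{1/2}$.
- For exponential errors, $h_\tau\asymp q\asymp\delta\Lambda$.

*Table 1. The quantity that is required to diverge, in the intercept-only model. The two middle conditions are necessary and sufficient.*

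| Errors | Offline normal limit | Frozen weights: consistency | Frozen weights: normal limit | POER normal limit |
|---|---|---|---|---|
| $t(\alpha)$, $\alpha>2$ | $N\delta$ | $N\delta^{2-1/\alpha}$ | $N\delta^{3-2/\alpha}$ | $N\delta$ |
| Gaussian | $N\delta\Lambda$ | $N\delta^2\Lambda^{3/2}$ | $N\delta^3\Lambda^2$ | $N\delta\Lambda^{-4}$ |
| Exponential | $N\delta\Lambda$ | $N\delta^2\Lambda^2$ | $N\delta^3\Lambda^3$ | $N\delta\Lambda^{-4}$ |

Larger batches help at a polynomial rate. For $t(3)$ errors and $n\delta\to0$ we have $R\asymp(n\delta)^{-2/3}$, so the normal limit holds if and only if $Nn^{4/3}\delta^{7/3}\to\infty$. A diverging batch size is therefore not enough.

For exponential errors and $n=1$ the limit is explicit. At $\delta=0$, the average of the first $j$ accepted observations is $\sum_{i\le j}E_i/i-1$, with $E_i$ independent standard exponentials. The sum minus $\log j$ converges almost surely to a standard Gumbel variable (Preater, 2000), so $W_\infty$ is standard exponential. The limit in Theorem 1(c) then has distribution function
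$$\Phi(z)+\exp(\ell z+\ell^2/2)\,\Phi(-z-\ell).$$
At $\ell=1$, the interval $\theta_b\pm1.96\,\mathrm{se}$ has limiting coverage about $0.77$. For $\tau=0.999$, the value $\ell=1$ corresponds to $N\approx3.8\times10^6$, although $k$ then exceeds $20{,}000$. These figures evaluate the limit formula and are not simulation results.

## 7. Conclusion and Discussion

At extreme levels, freezing the weights raises the required sample size by a power of $(1-\tau)^{-1}$. The cause is an initial phase of better-than-average selection, whose false acceptances remain in the summaries. One-pass computation does not force this cost, since POER avoids it with the same order of storage.

Four limitations remain. First, with covariates we prove that the thresholds are necessary, through failure on an event of probability bounded away from zero. We do not prove that they are sufficient. Second, we analyse the exact minimizer of (1) in fixed dimension, and a sparse version of POER for growing $p$ is open. Third, Theorem 1 does not cover batches with $nh_\tau\not\to0$. Finally, we do not know whether the logarithmic loss of POER for light tails can be removed.

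## References

Asi, H. and Duchi, J. C. (2019). Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.* 29, 2257–2290.

Broder, A. Z., Kirsch, A., Kumar, R., Mitzenmacher, M., Upfal, E. and Vassilvitskii, S. (2008). The hiring problem and Lake Wobegon strategies. *Proc. SODA*.

Cao, W. and Wang, S. (2026). Debias online expectile regression for high-dimensional stream data and statistic inference. arXiv:2611.09431.

Cao, W., Wang, S. and Hu, X. (2026). Renewable estimation in linear expectile regression models with streaming data sets. arXiv:2602.22687.

Chen, X., Liu, W. and Zhang, Y. (2019). Quantile regression under memory constraint. *Ann. Statist.* 47, 3244–3273.

Daouia, A., Girard, S. and Stupfler, G. (2018). Estimation of tail risk based on extreme expectiles. *J. R. Stat. Soc. B* 80, 263–292.

Girard, S., Stupfler, G. and Usseglio-Carleve, A. (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. *Ann. Statist.* 49, 3358–3382.

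Han, R., Luo, L., Luo, Y., Lin, Y. and Huang, J. (2024). Adaptive debiased SGD in high-dimensional GLMs with streaming data. arXiv:2405.18284.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Krieger, A. M., Pollak, M. and Samuel-Cahn, E. (2008). Beat the mean: sequential selection by better than average rules. *J. Appl. Probab.* 45, 244–259.

Krieger, A. M., Pollak, M. and Samuel-Cahn, E. (2010). Extreme(ly) mean(ingful): sequential formation of a quality group. *Ann. Appl. Probab.* 20, 2261–2294.

Lee, Y., Zummo, J. and Wu, W. B. (2026). Limit theory for online expectile estimation under short and long range dependence. arXiv:2610.16030.

Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. *J. R. Stat. Soc. B* 82, 69–97.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

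Preater, J. (2000). Sequential selection with a better-than-average rule. *Statist. Probab. Lett.* 50, 187–191.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112, 189–193.

Toulis, P. and Airoldi, E. M. (2017). Asymptotic and finite-sample properties of estimators based on stochastic gradients. *Ann. Statist.* 45, 1694–1727.

## Appendix A. Technical Proofs

Throughout, $\zeta=\xi/(1-\xi)\in[0,1)$.

### A.1 Proof of Lemma 1

By (C1), $a'=f\pi/\bar F^2-1\to\zeta$. Choose $\zeta_1\in(\zeta,1)$ and $u_0>0$ such that $-1/2\le a'(u)\le\zeta_1$ and $a(u)\le u$ for $u\ge u_0/2$. On this range,
$$(\log\pi)'=-\frac1a,\qquad(\log\bar F)'=-\frac{1+a'}a,\qquad(a\pi)'=-(1-a')\pi .$$
The first two identities give (i) and (ii). Together with $a(u)/u\to\zeta$, they show that both $\bar F(e)$ and $\delta=q/e$ equal $q^{1+\zeta+o(1)}$. Also $h_\tau/\delta=1+e/a_\tau$. This proves (iv).

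Since $a\pi=\pi^2/\bar F\le\mathbb E(\epsilon-u)_+^2\to0$, the third identity gives
$$\mathbb E(\epsilon-u)_+^2=2\int_u^\infty\pi\asymp a(u)\pi(u).$$
For $u$ as in (iii), we have $\delta\le q/a_\tau=\bar F(e)\lesssim\bar F(u)$ and $\delta u\le3q/2\lesssim\pi(u)$. Hence $\delta^2\mathbb E(\epsilon-u)^2\lesssim\pi(u)^2\le a(u)\pi(u)$, and (iii) follows.

For (v), the third identity and $a(e+sa_\tau)\le(1+s)a_\tau$ give
$$\mathbb E(\epsilon-e-sa_\tau)_+^2\lesssim(1+s)^{-(1-\zeta_1)}\sigma_\tau^2\qquad(s\ge0).$$
Moreover $\delta^2\mathbb E(\epsilon-e)^2\lesssim q^2=o(\sigma_\tau^2)$. Since $\sigma_\tau\sqrt N/a_\tau\asymp\sqrt k\to\infty$, the summands $\psi(r_i)x_i=\psi(\epsilon_i-e)(x_i^\top\gamma)x_i$ satisfy Lindeberg's condition. This gives the normal limit and the second of the relations
$$\frac1k\sum_{i\le N}w(r_i)x_ix_i^\top\xrightarrow{p}\Sigma,\qquad\frac1{N\sigma_\tau^2}\sum_{i\le N}\psi(r_i)^2x_ix_i^\top\xrightarrow{p}\Sigma\Omega\Sigma.\tag{7}$$
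The first follows from Chebyshev's inequality.

Next,
$$|\rho(r-d)-\rho(r)+\psi(r)d-w(r)d^2/2|\le d^2I(|r|\le|d|).$$
Fix $v$ and take $d_i=a_\tau x_i^\top v/\sqrt k$. By (i), $\mathbb P(|r_i|\le|d_i|)\lesssim h_\tau/\sqrt k$. Therefore
$$a_\tau^{-2}\sum_{i\le N}\{\rho(r_i-d_i)-\rho(r_i)\}=\tfrac12v^\top\Sigma v-v^\top\frac{S_N}{a_\tau\sqrt k}+o_p(1).$$
Convex random functions that equal $\frac12v^\top\Sigma v-v^\top T_N+o_p(1)$ for each $v$, with $T_N=O_p(1)$ and $\Sigma\succ0$, have minimizers $\Sigma^{-1}T_N+o_p(1)$ (Hjort and Pollard, 1993). This proves (v). ∎

### A.2 Proof of Lemma 2

We omit the argument $\theta$ and the index on $m_t$ and $g_t$. By Lemma 1(iii), $m\lesssim A$ and $\pi\asymp ah$. Thus
$$\mathbb E_{t-1}g^2\le n\,\mathbb E\psi(\epsilon-\theta)^2+n^2\Psi^2\lesssim a^2m,$$
which gives the bound for $\mathcal G_t^c$. The variable $X_t$ is a sum of $n$ independent centered terms, each with second moment $\lesssim h\Psi^2+h^3a^2\lesssim h\pi^2$.

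Let $d=\theta_t-\theta$. The right side of (4) decreases in $\theta_t$, so $|d|\le|g|/Z$. Let $J$ count the $i\in\mathcal D_t$ with $w_i\ne w(\epsilon_i-\theta)$. Each such $i$ has $|\epsilon_i-\theta|\le|d|$. Equation (4) can be written as $Z_td=\sum_{\mathcal D_t}w_i(\epsilon_i-\theta)$. Hence
$$|Z_td-g|\le J|d|,\qquad\Big|Z_t-Z-\sum_{\mathcal D_t}w(\epsilon_i-\theta)\Big|\le J .$$
On $\mathcal G_t$ we have $|d|\le a/4$, so $\Psi(\theta_t)=\Psi-hd+O(hd^2/a)$ by Lemma 1(i). Multiplying by $Z_t$ gives
$$|Y_t|\lesssim J\pi+\frac{hg^2}{aZ}\qquad\text{on }\mathcal G_t .$$
The second term has expectation $\lesssim m\pi/Z$.

For the first term, let $g_{-i}$ be $g$ without its $i$th summand. If $i$ is counted in $J$, then $Z|\epsilon_i-\theta|\le|g_{-i}|+2|\epsilon_i-\theta|$. On $\mathcal G_t$ it follows that
$$|\epsilon_i-\theta|\le\min(2|g_{-i}|/Z,\ a/4).$$
The variable $g_{-i}$ is independent of $\epsilon_i$, and $\mathbb E_{t-1}|g_{-i}|\lesssim a$. The density bound in Lemma 1(i) now gives $\mathbb E_{t-1}JI(\mathcal G_t)\lesssim m/Z$.

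Finally, $\theta_t$ is a weighted average of $\theta$ and the current batch. If the batch maximum is at least $\theta$, it is therefore accepted. This event has probability at least $1-\exp(-n\bar F)\gtrsim m$. ∎

### A.3 Proof of Lemma 3

Fix $\eta\in(0,1/4)$.

*Step 1: the first batches.* We claim that there is $A_0=A_0(\eta)$ with the following property. For every $K$, every sufficiently large fixed $B$, and $\tau$ near one, the event
$$\mathcal S=\{Z_B\ge K,\quad n\bar F(\theta_B)\le A_0,\quad3q\le\pi(\theta_B)\le\pi(u_0)/3\}$$
has probability at least $1-\eta$. We also claim that $Z_B=O_p(1)$ and $M_B\asymp_p\pi(u_n)$.

Suppose first that $n$ is fixed. Define the recursion at $\delta=0$ by $\theta_1^0=\max_{\mathcal D_1}\epsilon_i$ and $Z_1^0=1$, and by (4) for $t\ge2$. It is nondecreasing, and
$$\theta_t^0-\theta_{t-1}^0\ge\frac{(\max_{\mathcal D_t}\epsilon_i-\theta_{t-1}^0)_+}{nt}.$$
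For each $u$, the series $\sum_t(\max_{\mathcal D_t}\epsilon_i-u)_+/t$ diverges almost surely. Hence $\theta_t^0\to\infty$. Since $\theta^0_t$ moves only when an observation is accepted, $Z_t^0\to\infty$ as well.

For $t\ge2$, a tie $\epsilon_i=\theta_t^0$ with $i\in\mathcal D_t$ has probability zero, because $\theta_t^0$ would then solve (4) with observation $i$ deleted. By induction, $(\theta_B,Z_B,M_B)\to(\theta_B^0,Z_B^0,M_B^0)$ almost surely as $\delta\to0$. The claims follow with $A_0=n$.

Now let $n\to\infty$, and define $v$ by $n\bar F(v)=A_0$. By (C4) and Lemma 1(ii), $v\to\infty$ and $\pi(v)/q\to\infty$. In particular $v<e$. With probability at least $1-\exp(-cA_0)$, the maximum of the first batch exceeds $v+a(v)/2$. Also,
$$\mathbb E\Big[\delta\sum_{i\le nB}(v-\epsilon_i)_+\Big]\le2nBq=2BA_0\,a(v)\frac q{\pi(v)}=o\{a(v)\}.$$
So the sum in brackets is below $a(v)/2$ with probability tending to one.

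On these two events, $\theta_t>v$ for all $t\le B$. Indeed, $\theta_t$ is the root of the decreasing function
$$u\mapsto\sum_{i\le N_{t-1}}w_i(\epsilon_i-u)+\sum_{i\in\mathcal D_t}\psi(\epsilon_i-u).$$
At $u=v$, the maximum of the first batch contributes more than $a(v)/2$. By induction every negative term has weight $\delta$. The function is therefore positive at $v$.

It follows that $Z_B\le\delta nB+\#\{i\le nB:\epsilon_i>v\}=O_p(1)$. On the other hand, $\theta_t\le\max_{i\le N_t}\epsilon_i$. This gives $\mathbb P\{n\bar F(\theta_B)<s\}\le Bs$. It also shows that $Z_B$ is at least the number of records among the $B$ batch maxima. That number has a law free of $n$ and tends to infinity with $B$. Since $A_0$ may be taken arbitrarily large, $n\bar F(\theta_B)\asymp_p1$. Lemma 1(ii) now gives the claims.

*Step 2: all later batches.* Condition on the first $B$ batches, and assume that $\mathcal S$ holds. Put
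$$\Gamma_t=\eta M_B+qZ_{t-1}^{2/3}.$$
This sequence is predictable and nondecreasing. Let $T$ be the first $t>B$ at which $\mathcal G_t$ fails or $|M_t-M_B|>\Gamma_t$. For $B\le t<T$,
$$-qK^{-1/3}\le\Psi(\theta_t)\le2M_B/Z_t+qZ_t^{-1/3}.\tag{8}$$
Since $\Psi(e+a_\tau/2)\le-cq$, the lower bound gives $\theta_t<e+a_\tau/2$ when $K$ is large. The upper bound then gives
$$\pi(\theta_t)\le2M_B/Z_t+3q\le3\pi(\theta_B).\tag{9}$$
Thus $\theta_t\ge u_0$ and $n\bar F(\theta_t)\le9A_0$. Lemma 2 therefore applies at each step $B<t\le T$, with constants that depend on $\eta$ but not on $K$ or $B$.

Each increase of $Z$ by at least one moves it past a further term of the sequence $K,K+1,\dots$. The last bound of Lemma 2 therefore implies, for every nonincreasing $\varphi\ge0$,
$$\mathbb E_B\sum_{B<t\le T}m_t\varphi(Z_{t-1})\lesssim\mathbb E_B\sum_{B<t\le T}I(Z_t\ge Z_{t-1}+1)\varphi(Z_{t-1})\le\sum_{j\ge0}\varphi(K+j).\tag{10}$$
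By (9), $\pi(\theta_{t-1})\le3\Gamma_t/(\eta Z_{t-1}^{2/3})$. With all sums taken over $B<t\le T$, we obtain
$$\mathbb E_B\sum\frac{X_t^2}{\Gamma_t^2}\lesssim K^{-1/3},\qquad\mathbb E_B\sum\frac{|Y_t|I(\mathcal G_t)}{\Gamma_t}\lesssim K^{-2/3},\qquad\mathbb E_B\sum I(\mathcal G_t^c)\lesssim K^{-1}.$$
Apply Doob's and Markov's inequalities. Outside an event of probability $O(K^{-1/3})$, every $\mathcal G_t$ with $B<t\le T$ holds, and all partial sums of $(M_t-M_{t-1})/\Gamma_t$ up to $T$ lie in $[-1/4,1/4]$. Summation by parts then gives $|M_t-M_B|\le\Gamma_t/2$ for $B<t\le T$, which forces $T=\infty$.

For large $K$, the event $\mathcal E=\mathcal S\cap\{T=\infty\}$ therefore has probability at least $1-2\eta$.

*Step 3: definition of $W$.* Let $\nu=\min\{t:Z_t\ge R\}$, which is finite because $Z_t\ge\delta N_t$. Put $W=M_\nu$. This definition does not involve $\eta$, $K$ or $B$.

Since $Z_B=O_p(1)$, we have $\nu>B$ with probability tending to one. Moreover $qZ_{\nu-1}^{2/3}\le\pi(u_n)R^{-1/3}=o_p(M_B)$. Hence, on $\mathcal E$ and apart from an event of vanishing probability,
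$$|W-M_B|\le2\eta M_B,\qquad|M_t-W|\le6\eta W+qZ_t^{2/3}\quad(t\ge B).\tag{11}$$
As $\eta$ is arbitrary, this proves the first assertion.

For fixed $n$ we also have $M_B\to M_B^0$. By (11), $\log W$ is then Cauchy in probability as $\tau\to1$, and its limit is the limit in probability of $\log M_B^0$ as $B\to\infty$. ∎

### A.4 Proof of Lemma 4

Put $\mu=(1-\xi)/(2-\xi)<1/2$ and $\chi=1-2\mu$. Then
$$\chi=\zeta\mu,\qquad\alpha\chi=(1+\zeta)\mu=1-\mu .$$
Under (C5), $k\asymp N\delta$ and $R\asymp\delta^{-(1-\xi)}$, so $N^\mu\asymp k^\mu R^{1-\mu}$. Define the rescaled state
$$\bar Z_t=Z_t/N_t^\mu,\qquad\bar U_t=U_t/N_t^{1-\mu},\qquad\vartheta_t=\bar Z_t^{-1}\bar U_t .$$
We show that, with probability bounded away from zero, this state stays near a fixed point for as long as $\delta N_t^{1-\mu}$ is small.

*Step 1: a differential equation.* For $\vartheta$ near $\gamma$, let
$$H(\vartheta)=c_F\,\mathbb E\big[(x^\top\gamma/x^\top\vartheta)^\alpha xx^\top\big].$$
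With $\vartheta=\bar Z^{-1}\bar U$ and $D=H(\vartheta)-\mu\bar Z$, consider the system
$$\bar Z'=D,\qquad\bar U'=(1+\zeta)D\vartheta\tag{12}$$
in the time variable $s=\log N_t$. It has the fixed point $P_*=(c_F/\mu)(\Sigma,\Sigma\gamma)$.

Put $g=D\vartheta=H(\vartheta)\vartheta-\mu\bar U$. Then $\vartheta'=\zeta\bar Z^{-1}g$. The Jacobian of $\vartheta\mapsto H(\vartheta)\vartheta$ is $(1-\alpha)H=-H/\zeta$. Hence
$$g'=-H\bar Z^{-1}g-(1-\mu)g=-g-D\bar Z^{-1}g,\qquad D'=-\mu D+O(\|g\|).$$
Choose a closed ball $\mathcal O$ of radius $2r$ about $P_*$ on which $\bar Z\succeq cI_p$ and $\|D\bar Z^{-1}\|\le1/2$, and on which $x^\top\vartheta\ge c$ for all $x$ in the support.

Within $\mathcal O$ we have $\|g(s)\|\le\exp(-s/2)\|g(0)\|$, and therefore $\|D(s)\|\lesssim\exp(-\mu s)\|D(0)\|$. The speed of (12) is $O(\|D\|)$. A solution that starts within $r$ of $P_*$ with $\|D(0)\|$ small thus moves by $O(\|D(0)\|)$ in total, and stays within $3r/2$ of $P_*$. Fix an integer $Q\ge2$ such that $\|D\|$ is at least halved after time $\log Q$.

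*Step 2: the recursion follows (12).* Suppose that the state at a large time $t$ is such a starting point. Consider the batches $t<j\le Qt$, up to and including the first exit from $\mathcal O$.

With probability $1-O(t^{-\varrho/2})$, all their responses satisfy $|y_i|\le\sqrt t$. Then $Z_j=Z_{j-1}+O(1)$ and $U_j=U_{j-1}+O(\sqrt t)$. By (2),
$$\tilde\beta_j=N_{j-1}^\chi\{\vartheta_{j-1}+O(t^{-\chi/2})\}.$$
Let $I_i^\circ=I(y_i\ge N_{j-1}^\chi x_i^\top\vartheta_{j-1})$ for $i\in\mathcal D_j$. Then $w_i=\delta+I_i^\circ$, unless $y_i$ lies in a window of relative width $O(t^{-\chi/2})$ about this threshold. By (C5), the expected number of observations in these windows is $O(t^{\mu-\chi\varrho/2})$. Each changes $Z$ by $O(1)$ and $U$ by $O(t^\chi)$.

Condition (C5) also gives
$$\mathbb E_{j-1}[I_i^\circ x_ix_i^\top]=N_{j-1}^{\mu-1}\{H(\vartheta_{j-1})+O(t^{-\chi\varrho})\},$$
$$\mathbb E_{j-1}[I_i^\circ x_iy_i]=N_{j-1}^{-\mu}\{(1+\zeta)H(\vartheta_{j-1})\vartheta_{j-1}+O(t^{-\chi\varrho})\}.$$
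Since $\alpha>2$, the corresponding second moments are $O(t^{\mu-1})$ and $O(t^{\mu-1+2\chi})$. After division by $t^\mu$ and $t^{1-\mu}$ respectively, both martingale sums have variance $O(t^{-\mu})$. The baseline weights contribute $O(\delta t)$ to $Z$ and $U$, with probability $1-O(1/t)$.

Markov's and Doob's inequalities now give $\eta>0$ with the following property. Put $\varepsilon_t=t^{-\eta}+\delta N_t^{1-\mu}$. With conditional probability $1-O(t^{-\eta})$, uniformly in $j$,
$$Z_j=Z_t+n\sum_{l=t}^{j-1}N_l^{\mu-1}H(\vartheta_l)+O(t^\mu\varepsilon_t),$$
$$U_j=U_t+n(1+\zeta)\sum_{l=t}^{j-1}N_l^{-\mu}H(\vartheta_l)\vartheta_l+O(t^{1-\mu}\varepsilon_t).$$
After undoing the rescaling, the solution of (12) satisfies the same equations with integrals in place of sums. The vector field is Lipschitz on $\mathcal O$. By Gronwall's inequality, the rescaled state stays within $O(\varepsilon_t)$ of that solution. For small $\varepsilon_t$ it therefore does not leave $\mathcal O$.

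Apply this at the times $t_l=Q^lt_0$, and let $d_l$ be $\|D\|$ at time $t_l$. Then $d_{l+1}\le d_l/2+C\varepsilon_{t_l}$, and the state moves by at most $C(d_l+\varepsilon_{t_l})$ between $t_l$ and $t_{l+1}$. Let $t_*$ be the largest $t$ with $\delta N_t^{1-\mu}\le\varepsilon_*$. We have
$$\sum_{t_l\le t_*}\varepsilon_{t_l}\lesssim t_0^{-\eta}+\varepsilon_*,$$
and the failure probabilities sum to $O(t_0^{-\eta})$.

By induction on $l$, there is thus $r_0>0$ such that the following holds for all small $\varepsilon_*$ and all large $t_0$. If the state at $t_0$ is within $r_0$ of $P_*$, then with conditional probability at least $1/2$ it remains in $\mathcal O$ until $t_*$.

*Step 3: reaching $P_*$.* Choose $v_1,\dots,v_J$ in the support of $x$ such that $V=J^{-1}\sum_jv_jv_j^\top$ is positive definite and $(c_F/\mu)(V,V\gamma)$ is within $r_0/2$ of $P_*$. We prescribe the data in four stages.

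(a) In the first $J$ batches, take the covariates of batch $j$ so close to $v_j$ that any choice of one from each batch has Gram matrix $\succeq JV/2$. We force an acceptance in each batch.

For a fixed matrix $X$ of full column rank, $\|(X^\top\mathsf WX)^{-1}X^\top\mathsf W\|$ is bounded over all positive diagonal matrices $\mathsf W$ (Stewart, 1989). Apply this on the row space of the past design. A Lasso solution has no larger $\ell_1$ norm than a least squares solution. So objective (1) without the current batch has a minimizer $\beta'$ whose norm is bounded by a function of the past data alone.

Take the current responses so large that $y_i>x_i^\top\beta'$. If none were accepted, we would have $x_i^\top\beta'<y_i<x_i^\top\tilde\beta_t$ throughout the batch. A small move from $\tilde\beta_t$ toward $\beta'$ would then decrease (1), which is impossible. There is thus an event of positive probability, not depending on $\tau$, on which these data are bounded and $Z_J\succeq JV/2$.

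(b) Say that a batch has type $(j,\phi)$ if all its observations lie within $\iota$ of $(v_j,\phi\,v_j^\top\gamma)$. For large $\phi$ this has positive probability, for every $\iota>0$. We now use $L$ cycles through $j=1,\dots,J$. The tolerance $\iota$ and an upper bound on $\delta$ are chosen last.

In the first $l_0$ cycles, choose each $\phi$ so large, given the earlier ones, that the whole batch is accepted. To see that this is possible, let $\omega\le2n$ be the total weight of the batch and $\ell_j=v_j^\top Z_{t-1}^{-1}v_j$, which is bounded. At $\iota=0$, (2) shows that the fitted value is $\omega\ell_j/(1+\omega\ell_j)$ times the response, plus a bounded term. The residual is then at least one for large $\phi$, and it remains positive for small $\iota$.

(c) In cycle $l$, for $l_0<l\le L$, use
$$\phi_l=\Theta l^{\zeta/2}+c_1l^\zeta,\qquad c_1=(1+\zeta)(nJ\mu/c_F)^\zeta .$$
Suppose that all earlier batches of these cycles were accepted. Whatever the current weights are,
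$$Z_t=nJlV+O(1),\qquad U_t=nJV\gamma\sum_{l_0<l'<l}\phi_{l'}+O(\phi_l+C_{l_0}).$$
Here $C_{l_0}$ bounds the contribution of (a) and (b), and the implied constants do not depend on $l_0$, $\Theta$ or $L$. By (2),
$$\tilde\beta_t=\frac\gamma l\sum_{l_0<l'<l}\phi_{l'}+O\Big(\frac{\phi_l+C_{l_0}+\sqrt l}{l}\Big),\qquad\frac1l\sum_{l'<l}\phi_{l'}\le\frac{\phi_l}{1+\zeta/2}.$$
If $l_0$ and then $\Theta$ are large, the current batch is therefore accepted too.

(d) Choose $t_0$ with $N_{t_0}^\mu\sim nJL\mu/c_F$ as $L\to\infty$. Let all remaining responses up to batch $t_0$ lie in a fixed bounded set of positive probability. Since $\sqrt{t_0}=o(t_0^{1-\mu})$, (2) gives $\tilde\beta_t=N_{t_0}^\chi\{\gamma+o(1)\}$ during this stage. No observation is accepted. By the choice of $c_1$, the state at $t_0$ tends to $(c_F/\mu)(V,V\gamma)$ as $L\to\infty$.

Fix $L$ large, and then $\iota$. We have constructed an event of positive probability, independent of $\tau$, on which the state at $t_0$ is within $r_0$ of $P_*$ for all small $\delta$.

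*Step 4: counting.* Let $t=\min(b,t_*)$, which tends to infinity. With probability bounded away from zero, the state at $t$ lies in $\mathcal O$. The number of acceptances so far is then
$$(Z_t)_{11}-\delta N_t\ge(c-\varepsilon_*)N_t^\mu .$$
Since $\bar F(e/2)\asymp\delta$, with probability tending to one at most $C\varepsilon_*N_t^\mu$ of the first $N_t$ errors exceed $e/2$. Take $\varepsilon_*$ small. Then
$$N_{\rm f}\gtrsim N_t^\mu\asymp\min(N^\mu,R)\gtrsim\min(k,R).\qquad∎$$

### A.5 Proof of Lemma 5

Here and in A.8, $\mathbb E_{i-1}$ conditions on the first $i-1$ observations, and $\Delta_i=\check\beta_i-\beta_0$. For some $s_i\in[0,1]$,
$$\psi(r_i-x_i^\top\Delta_i)=\psi(r_i)-(\delta+s_i)x_i^\top\Delta_i .$$
The optimality condition of (5) is therefore
$$\{G_i+(s_i/\delta)x_ix_i^\top\}\Delta_i=G_{i-1}\Delta_{i-1}+\psi(r_i)x_i/\delta=:v_i .$$
Multiplying by $\Delta_i^\top$ gives $Q_i\le\Delta_i^\top v_i$. By Cauchy–Schwarz, $Q_i\le v_i^\top G_i^{-1}v_i$.

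Given $x_i$ and the past, $\psi(r_i)$ has mean zero and variance $\lesssim\sigma_\tau^2$. The Sherman–Morrison formula thus yields
$$\mathbb E_{i-1}Q_i\le Q_{i-1}-\mathbb E_{i-1}\frac{(x_i^\top\Delta_{i-1})^2}{1+x_i^\top G_{i-1}^{-1}x_i}+b_i,\qquad b_i=\frac{C\sigma_\tau^2}{\delta^2}\,\mathbb E_{i-1}[x_i^\top G_i^{-1}x_i].$$
Since $I_p\preceq G_{i-1}\preceq CiI_p$, the subtracted term is at least $cQ_{i-1}/i$, and we may take $c\le1$. Exchangeability gives $\mathbb E[x_i^\top G_i^{-1}x_i]\le p/i$. Hence
$$\mathbb EQ_i\le(1-c/i)\,\mathbb EQ_{i-1}+\frac{C\sigma_\tau^2}{\delta^2i}.$$
Also $Q_0=\|\beta_0\|^2\lesssim q^2/\delta^2\lesssim\sigma_\tau^2/\delta^2$. The first claim follows by induction.

For $j\le i\le2j$, the process $Q_i+\mathbb E_i\sum_{i<l\le2j}b_l$ is a nonnegative supermartingale with mean $\lesssim\sigma_\tau^2/\delta^2$. The maximal inequality gives the second claim. ∎

### A.6 Proof of Theorem 1

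We use the notation of A.3. Note that $b=k/(nh_\tau)\to\infty$. By Lemma 1(i),
$$|\Psi(u)|\asymp h_\tau|u-e|\qquad\text{for }|u-e|\le a_\tau/2.\tag{13}$$

*Step 1: the size of $Z_b$.* Fix $s\in(0,1/2)$, put $e_\pm=e\pm sa_\tau$, and take $K$ large in terms of $s$. On $\mathcal E$, (8) and (13) give $\theta_t<e_+$ for all $t\ge B$. They also show that $\theta_t<e_-$ is possible only when $Z_t\lesssim M_B/(sq)=O_p(R)$.

Split the stream at the last $t\in[B,b]$ with $\theta_t<e_-$, or at $B$ if there is none. This gives
$$\sum_{nB<i\le N}w(\epsilon_i-e_+)\le Z_b\le O_p(R)+\sum_{i\le N}w(\epsilon_i-e_-).$$
Both sums equal $k\{1+O(s)+o_p(1)\}$. Hence $Z_b=O_p(R+k)$. If $k/R\to\infty$, then $Z_b/k\to1$ in probability.

*Step 2: consistency.* Recall that $W\asymp_pqR$. Suppose that $k/R$ is bounded along a subsequence. Then $Z_b=O_p(R)$, and Lemma 3 gives $M_b=W\{1+o_p(1)\}$. Thus $\Psi(\theta_b)/q=M_b/(qZ_b)$ is positive and bounded away from zero in probability. By (13), so is $(e-\theta_b)/a_\tau$. The estimator is inconsistent, and $(\theta_b-e)/\mathrm{se}\to-\infty$ along the subsequence.

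If $k/R\to\infty$, Lemma 3 gives $\Psi(\theta_b)/q=O_p(R/k+k^{-1/3})=o_p(1)$. Consistency follows from (13) and the monotonicity of $\Psi$.

*Step 3: the expansion.* Let $k/R\to\infty$, and put
$$X_t^*=X_t+h_\tau\sum_{i\in\mathcal D_t}\psi(\epsilon_i-e).$$
We claim that $\mathbb E_{t-1}X_t^{*2}\lesssim m_t\Psi(\theta_{t-1})^2$ for $B<t\le T$. With $\theta=\theta_{t-1}$, the variable $X_t^*$ is a sum of $n$ independent centered terms of the form
$$w(\epsilon-\theta)\Psi(\theta)+h_\tau\psi(\epsilon-e)-h(\theta)\psi(\epsilon-\theta).$$
If $\theta<e-a_\tau/2$, then $q\lesssim\Psi(\theta)$ and $\pi(\theta)\lesssim\Psi(\theta)$, and Lemma 1(iii) gives the claim. If $|\theta-e|\le a_\tau/2$, we use
$$|h(\theta)-h_\tau|\lesssim h_\tau|\theta-e|/a_\tau,\qquad|\psi(\epsilon-e)-\psi(\epsilon-\theta)|\le|\theta-e|\,w(\epsilon-e+a_\tau/2).$$
Each term then has second moment $\lesssim h_\tau^3(\theta-e)^2$, and (13) gives the claim.

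For $B\le t<T$ we have $|\Psi(\theta_t)|\le2M_B/Z_t+qZ_t^{-1/3}$. Sum over those $B<t\le T$ with $Z_{t-1}\le2k$. By (9) and (10),
$$\mathbb E_B\sum X_t^{*2}\lesssim M_B^2/K+q^2k^{1/3},\qquad\mathbb E_B\sum|Y_t|I(\mathcal G_t)\lesssim M_B/K+q\log k .$$
On $\mathcal E\cap\{Z_b\le2k\}$, these sums include every $t\in(B,b]$. Also $h_\tau\sum_{i\le nB}\psi(\epsilon_i-e)=O_p(q\sqrt{nh_\tau})=o_p(q)$.

For large $K$ it follows that
$$|M_b-M_B+h_\tau S_N|\le\eta M_B+\eta q\sqrt k$$
with probability at least $1-4\eta$, for $\tau$ near one. Since $\eta$ is arbitrary, (11) gives
$$M_b=W-h_\tau S_N+o_p(W+q\sqrt k).$$
On the other hand, Steps 1 and 2 give $M_b=-kh_\tau(\theta_b-e)\{1+o_p(1)\}$. Comparing the two expressions and applying Lemma 1(v) proves (6).

*Step 4: limit laws.* By (6),
$$\frac{\theta_b-e}{\mathrm{se}}=\frac{S_N}{\sigma_\tau\sqrt N}-V_N\{1+o_p(1)\}+o_p(1),\qquad V_N=\frac W{h_\tau\sigma_\tau\sqrt N}\asymp_p\frac R{\sqrt k}.$$
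If $k/R^2\to\infty$, the limit is $N(0,1)$.

Suppose instead that $k/R^2$ is bounded along a subsequence. Pass to a further subsequence on which $k/R$ is bounded or tends to infinity. In the first case Step 2 applies. In the second, $V_N$ is bounded away from zero in probability. The expectation of $\arctan\{(\theta_b-e)/\mathrm{se}\}$ then has a negative upper limit, which excludes the limit $N(0,1)$. The same two cases give divergence to $-\infty$ when $k/R^2\to0$. This proves (b).

In (c) we have $k\asymp R^2$ and $V_N\to W_\infty/\ell$. The variable $W_\infty$ is approximated in probability by $M_B^0$, which depends only on the first $B$ batches. Those batches contribute $o_p(1)$ to $S_N/(\sigma_\tau\sqrt N)$. This gives the independence. ∎

### A.7 Proof of Theorem 2

Under (C5),
$$a_\tau\asymp e,\qquad k/R\asymp N(1-\tau)^{2-\xi},\qquad k/R^2\asymp N(1-\tau)^{3-2\xi}.$$
Put $\Delta=\tilde\beta_{\rm de}-\beta_0$. Every observation counted in $N_{\rm f}$ has $I_i=1$ and $|r_i|\gtrsim e$. The first coordinate of (3) therefore gives
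$$\|Z_b\|\,\|\Delta\|\ge c\,eN_{\rm f}-O_p(e\sqrt k).$$
With probability tending to one,
$$\|Z_b\|\lesssim\delta N+N_{\rm f}+\#\{i\le N:\epsilon_i>e/2\}\lesssim N_{\rm f}+k .$$
If $k/R$ is bounded along a subsequence, Lemma 4 gives $N_{\rm f}\gtrsim k$ with probability bounded away from zero. The same is then true of $\|\Delta\|\gtrsim e$. This proves (a).

For (b), suppose that $\Delta=O_p(\mathrm{se})=O_p(e/\sqrt k)$. Rewrite (3) as
$$\sum_{i\le N}w(r_i)x_ix_i^\top\Delta=S_N-\sum_{i\le N}I_i\,(|r_i|\pm x_i^\top\Delta)\,x_i,$$
where each sign is that of $w_i-w(r_i)$.

By Lemma 1(i), only $O_p(\sqrt k)$ indices have $|r_i|<2|x_i^\top\Delta|$. Together they contribute $O_p(e)$ to the last sum. For every other index, $|r_i|\pm x_i^\top\Delta\ge|r_i|/2$. Taking first coordinates and using (7), we obtain
$$\frac{(\Sigma\Delta)_1}{\mathrm{se}}\le\frac{(S_N)_1}{\sigma_\tau\sqrt N}-c\,\frac{N_{\rm f}}{\sqrt k}+o_p(1).\tag{14}$$
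Thus $N_{\rm f}=O_p(\sqrt k)$. By Lemma 4, this is impossible when $k/R^2\to0$.

If moreover $\Delta/\mathrm{se}\to N(0,\Omega)$, the first two terms of (14) have the same limit law. Comparing the expectations of their arctangents forces $N_{\rm f}=o_p(\sqrt k)$. Lemma 4 then gives $\min(k,R)=o(\sqrt k)$, that is, $k/R^2\to\infty$. ∎

### A.8 Proof of Theorem 3

We have $\kappa\ge1$ and
$$\frac{\sigma_\tau^2}{\delta^2}\asymp\frac{a_\tau^2\kappa^2}{h_\tau},\qquad h_\tau i_0\asymp\sqrt{k\kappa},\qquad\frac{i_0}N\asymp\sqrt{\frac\kappa k}\to0 .$$
For a small constant $c$, define the predictable events
$$\mathcal A_i=\{G_{i-1}\succeq c\,iI_p,\ \ \|\Delta_{i-1}\|\le c\,a_\tau\}.$$
By the strong law, the first requirement holds for all $i>i_0$ with probability tending to one. Summing the maximal inequality of Lemma 5 over dyadic blocks gives
$$\mathbb P(\mathcal A_i\text{ fails for some }i>i_0)\le o(1)+\frac{C\kappa^2}{h_\tau i_0}=o(1)+O\big(\sqrt{\kappa^3/k}\big)\to0 .$$
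Lemma 5 also gives $\mathbb E\|\Delta_{i-1}\|^2I(\mathcal A_i)\lesssim a_\tau^2\kappa^2/(h_\tau i)$.

Let $\check I_i=I\{\check w_i\ne w(r_i)\}$. This indicator vanishes unless $|r_i|\le|x_i^\top\Delta_{i-1}|$. On $\mathcal A_i$, Lemma 1(i) therefore gives
$$\mathbb E_{i-1}\check I_i\lesssim\frac{h_\tau\|\Delta_{i-1}\|}{a_\tau},\qquad\mathbb E_{i-1}\check I_i|r_i|\lesssim\frac{h_\tau\|\Delta_{i-1}\|^2}{a_\tau},$$
$$\mathbb E_{i-1}\{\psi(\check r_i)-\psi(r_i)\}^2\lesssim h_\tau\|\Delta_{i-1}\|^2 .$$
Sum over $i_0<i\le N$, and use $\kappa^5=o(k)$:
$$\sum\check I_i=O_p(\kappa\sqrt k)=o_p(k),$$
$$\sum\check I_i|r_i|=O_p(a_\tau\kappa^2\log k)=o_p(a_\tau\sqrt k),$$
$$\sum\{\psi(\check r_i)-\psi(r_i)\}^2=O_p(a_\tau^2\kappa^2\log k)=o_p(N\sigma_\tau^2).$$

Since $i_0/N\to0$, the first $i_0$ observations are negligible in $S_N$ and in (7). The first and third bounds thus give $\check Z/k\to\Sigma$ and $\check V/(N\sigma_\tau^2)\to\Sigma\Omega\Sigma$ in probability. The second bound gives
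$$\check Z(\check\beta_{\rm P}-\beta_0)=\sum_{i_0<i\le N}\check w_ir_ix_i=S_N+o_p(a_\tau\sqrt k).$$
The three conclusions now follow from Lemma 1(v). For $\xi>0$, Lemma 1(iv) shows that $\kappa$ is bounded and $k\asymp N(1-\tau)$. ∎
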